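# The Exact Limit of Agnostic Boosting with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when weak learners that each work on only a few source domains can be boosted to a predictor that is accurate on every mixture of the sources. Earlier solutions rely on an accurate domain classifier, or on a learner that already handles all sources together. We assume neither, and we allow noisy labels and sources that contradict each other. We show that agnostic weak learners for *pairs* of sources can be boosted, in polynomial time and for any bounded loss, to the optimal worst-case risk over any number of sources. For classification, we determine the best achievable excess risk exactly, for every collection of source groups with weak learners, every convex set of target mixtures and every number of labels. It is the value of an explicit program on the graph of sources that share no weak learner. When all pairs are served, a fractional covering number determines how many weak-learner calls are needed for constant accuracy, up to logarithmic factors.

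## 1 Introduction

Boosting turns a learner that beats random guessing on every reweighting of a distribution into an accurate one (Schapire, 1990; Freund and Schapire, 1997). With data from $p$ domains, this premise is doubtful. A simple rule that helps on one domain may hurt on another, so that no simple rule helps on the pooled data.

Cortes, Mohri, Storcheus, and Suresh (2021) formulated boosting for this situation. They assume a weak learner for each source and seek a predictor that is accurate on all mixtures of the sources. They show that convex combinations can fail. Their algorithm, MULTIBOOST, therefore multiplies each base hypothesis by the probability $\mathsf Q(k|x)$ that $x$ comes from source $k$. The function $\mathsf Q$ must be estimated separately, and this can be as hard as the original task. A basic question is left open: *which weak-learning assumptions suffice by themselves, and what accuracy do they give?*

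We answer this question for an arbitrary family of groups of sources, each with its own weak learner. Call two sources *linked* if some group contains both.

1. **Agnostic boosting from pairs.** If every two sources are linked, the optimal worst-case risk can be reached within $\epsilon$ in $O(\log p/(\gamma\epsilon)^2)$ rounds, for a fixed number of labels. Here $\gamma$ is the edge of the weak learners. This holds for any bounded loss and any benchmark class, with no domain classifier and no common labeling function (Theorem 1).
2. **The exact limit.** For the zero-one loss and any family of groups, the best achievable excess risk is an explicit quantity $\Pi(\Lambda)$. Our algorithm attains it in the agnostic setting. No algorithm beats it, even with noiseless data and perfect weak learners (Theorems 1 and 2).
3. **Cost.** The number of calls is optimal at constant accuracy, up to logarithmic factors. For pair learners, so is the dependence on $p$ of the sample size and of the tolerated approximation error (Theorem 3).

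Existing agnostic boosting and multi-distribution learning algorithms call a learner on mixtures of all the sources. To our knowledge, none reaches the optimal risk from learners restricted to a bounded number of sources. Our analysis builds on the regret-based approach of Brukhim et al. (2020). Appendix A discusses previous work further.

Section 2 describes the scenario, Section 3 the algorithm, and Section 4 the guarantees and lower bounds. The proofs are in the appendix.

## 2 Learning scenario

Let $\mathcal D_1,\dots,\mathcal D_p$ be arbitrary distributions over $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$. The learner can draw independent examples from any source it chooses. For $\lambda$ in the simplex $\Delta$, write $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$. The target mixture lies in a known nonempty closed convex set $\Lambda\subseteq\Delta$.

Predictions lie in a finite set $\mathcal A$, and $\ell\colon\mathcal A\times\mathcal Y\to[0,1]$ is a loss. The zero-one loss has $\mathcal A=\mathcal Y$. The risk $\mathcal L(\mathcal D,g)$ is the expected loss of $g$ under $\mathcal D$, averaged over the coins of $g$ if it is randomized. All functions are assumed measurable. Given a benchmark class $\mathcal F$ of predictors, we compete with

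$$
\mathrm{OPT}=\sup_{\lambda\in\Lambda}\inf_{f\in\mathcal F}\mathcal L(\mathcal D_\lambda,f)\ \le\ \inf_{f\in\mathcal F}\max_{\lambda\in\Lambda}\mathcal L(\mathcal D_\lambda,f).
$$

**Groups.** Let $\mathcal E$ be a family of subsets of $[p]$, called *groups*, whose union is $[p]$. Sources $k$ and $l$ are *linked* if some group contains both. In particular, each source is linked to itself. For linked $k,l$ we fix one such group $E(k,l)=E(l,k)$.

Let $\mathcal C$ be the family of nonempty sets of at most $K$ sources in which no two distinct sources are linked. Define

$$
\mathcal P=\Big\{c\in[0,1]^p:\ \sum_{k\in C}(1-c_k)\le1\ \text{ for all }C\in\mathcal C\Big\},
\qquad
\Pi(\Lambda)=\min_{c\in\mathcal P}\max_{\lambda\in\Lambda}\langle\lambda,c\rangle. \tag{1}
$$

For $K=2$, $\mathcal P$ is the fractional vertex cover polytope of the graph of unlinked pairs.

**Combining predictors for pairs.** Without noise, a classical argument explains why pairs matter. It appears in two-point interpolation (Baker and Pixley, 1975) and in one-versus-one voting (Friedman, 1996). Suppose that $f_{kl}=f_{lk}$ is perfect on sources $k$ and $l$. For $x$ from source $k$, the row $(f_{kl}(x))_{l\ne k}$ is constant and correct. Any other constant row shares an entry with it. Predicting the value of a constant row is therefore correct on every source.

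With noise, neither this rule nor any other way of combining such predictors succeeds.

**Proposition 1.** *For all $p\ge2$, $M\ge1$ and $\epsilon>0$, there are binary classifiers $f_{kl}$ and a finite family of instances with the following properties. On every instance, $f_{kl}$ has error at most $1/(p-1)$ on both $\mathcal D_k$ and $\mathcal D_l$. Yet every algorithm given these classifiers and $M$ examples has, on some instance, expected error at least $\frac12-\epsilon$ on the uniform mixture.*

If the benchmark has error $1/(p-1)$ on each source, these classifiers have no excess risk on their pairs and are still useless. Solving each pair separately is thus not enough. Our algorithm instead lets each pair's training distribution depend on what the other pairs have learned.

## 3 Algorithm

### 3.1 Form of solution

A *state* $s=(k_s,y_s)\in\mathcal S=[p]\times\mathcal Y$ consists of a source and a label. For $\nu\in\mathbb R_+^{\mathcal S}$, let

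$$
B(\nu)=\min_{a\in\mathcal A}\sum_s\nu_s\,\ell(a,y_s).
$$

In round $t$, the algorithm holds a distribution $q_t(\cdot|x)$ over states for each $x$. The prediction $g_t(x)$ is an action attaining $B(q_t(\cdot|x))$. The final predictor $\bar g$ follows a uniformly random one of $g_1,\dots,g_T$.

Randomization is needed to match OPT, as two sources giving opposite labels to one point show. For the zero-one loss, the plurality vote of the $g_t$ is deterministic and has at most twice the risk of $\bar g$.

### 3.2 Weak learning assumption

As in multi-class AdaBoost (Freund and Schapire, 1997), a weak learner receives *comparisons* $(x,y,y')$, where $(x,y)$ is an example and $y'\ne y$ is a rival label. It returns a score function $h\colon\mathcal X\times\mathcal Y\to[0,1]$. Under a distribution $P$ over comparisons, the *edges* of a score function $h$ and of a predictor $f$ are

$$
e(P,h)=\mathbb E_P[h(x,y)-h(x,y')],\qquad e(P,f)=\mathbb E_P[\ell(f(x),y')-\ell(f(x),y)].
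$$

For labels $\pm1$ and the zero-one loss, $e(P,f)$ is the usual correlation $\mathbb E_P[yf(x)]$.

Let $P_{XY}$ be the law of $(x,y)$ under $P$. We measure how strongly $P$ reweights the sources of a group $E$ by

$$
\|P\|_E=\inf\Big\{\sum_{k\in E}a_k:\ a_k\ge0,\ \ P_{XY}\le\sum_{k\in E}a_k\mathcal D_k\Big\}.
$$

**Definition 1.** Let $\gamma\in(0,1]$, $\alpha,\beta\ge0$ and $n\ge1$. A *$(\gamma,\alpha,\beta,n)$-weak learner for $E$* is a randomized algorithm that, given $n$ independent comparisons from any $P$ with $\|P\|_E<\infty$, returns $h$ satisfying

$$
\mathbb E[e(P,h)]\ \ge\ \gamma\Big(\sup_{f\in\mathcal F}e(P,f)-\alpha-\beta\|P\|_E\Big). \tag{2}
$$

Nothing is assumed about $h$ on sources outside $E$. With $\beta=0$, inequality (2) has the form used by Kalai and Kanade (2009) and Brukhim et al. (2020). A positive $\beta$ weakens it further by excusing the learner on sharp reweightings. Appendix F shows that the usual threshold definition of agnostic weak learning implies (2).

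For the zero-one loss, if one $f\in\mathcal F$ labels all sources correctly and $\alpha=\beta=0$, then (2) asks for expected edge $\gamma$. For singleton groups, this is the population form of the assumption behind MULTIBOOST.

Weak learning on pairs is strictly less demanding than weak learning on the pooled data. For example, take the four points of the XOR problem as four sources. Any two are classified perfectly by a stump or a constant, but all stumps and constants have edge zero on the uniform mixture.

### 3.3 Algorithm

**Pairings.** A *pairing* of a distribution $q$ over $\mathcal S$ is a symmetric nonnegative matrix $\phi$ with row sums $q$, such that $\phi_{ss'}=0$ unless $k_s$ and $k_{s'}$ are linked. Writing $\phi_s$ for row $s$, its *gap* is

$$
J(q,\phi)=B(q)-\sum_sB(\phi_s).
$$

If $(s,s')$ is drawn from $\phi$, the gap measures how much knowing $s$ helps to predict the label of $s'$. A pairing of minimum gap can be found by a linear program of polynomial size.

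Call $c\in[0,1]^p$ *admissible* if every $q$ has a pairing with

$$
J(q,\phi)\le\sum_sq_s\,c_{k_s}. \tag{3}
$$

**Lemma 1.** *(a) If all sources are linked, then $c=0$ is admissible for every loss, with $\phi=qq^\top$. (b) For the zero-one loss and any family of groups, every $c\in\mathcal P$ is admissible.*

**Description.** Our algorithm, RIVALBOOST, takes an admissible vector $c$ and a fixed rule that maps each $q$ to a pairing satisfying (3). Let $\phi$ be the pairing of $q_t(\cdot|x)$, and set

$$
R_t(s'|x,s)=\phi_{ss'}/q_t(s|x).
$$

An example $(x,y)$ from source $k$ draws a rival state $(l,y')$ from $R_t(\cdot|x,(k,y))$. If the labels differ, the comparison $(x,y,y')$ goes to the weak learner of $E(k,l)$. The returned hypotheses $h_{t,E}$ define

$$
v_t(x,s)=\sum_{s'}R_t(s'|x,s)\big[h_{t,E(k_s,k_{s'})}(x,y_s)-h_{t,E(k_s,k_{s'})}(x,y_{s'})\big], \tag{4}
$$

$$
u_t(x,s)=\ell(g_t(x),y_s)-B\big(R_t(\cdot|x,s)\big)+\frac{v_t(x,s)}{\gamma}. \tag{5}
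$$

The sum in (4) is over states whose source is linked to $k_s$. Because $\phi$ is symmetric, $v_t(x,\cdot)$ has mean zero under $q_t(\cdot|x)$ at *every* point $x$, whatever the hypotheses do there. This identity is what makes a domain classifier unnecessary.

```
RIVALBOOST(c, T, m, η)
 1  for t ← 1 to T do
 2      q_t(s|x) ∝ exp( η Σ_{τ<t} [ u_τ(x,s) − c_{k_s} ] )
 3      λ_t ← argmax_{λ∈Λ}  η Σ_{τ<t} ⟨λ, ẑ_τ⟩ + H(λ)
 4      repeat m times
 5          draw k ~ λ_t,  (x,y) ~ D_k,  (l,y') ~ R_t(·|x,(k,y))
 6          if y' ≠ y then send (x,y,y') to group E(k,l)
 7      for each group E do
 8          if E received at least n comparisons
 9          then h_{t,E} ← output of its weak learner on the first n
10          else h_{t,E} ← 0
11      for k ← 1 to p do
12          draw (x,y) ~ D_k;  ẑ_{t,k} ← ℓ(g_t(x),y) − u_t(x,(k,y))
13  return the uniform mixture ḡ of g_1, …, g_T
```

Figure 1: Pseudocode of RIVALBOOST. Here $H$ is the Shannon entropy and $u_t$ is given by (5).

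The functions $q_t$ are stored implicitly. Evaluating all of them at a point takes $O(T|\mathcal E|K)$ evaluations of weak hypotheses and $T$ pairing computations. Given $c$, the reduction therefore takes polynomial time, apart from numerical rounding, whenever line 3 does. For $\Lambda=\Delta$, line 3 is an exponential-weights update.

**Q-function.** For labels $\pm1$ and the zero-one loss, let $\mathsf Q_t(k|x)=\sum_yq_t(k,y|x)$ and $f_{t,k}(x)=\sum_yy\,q_t(k,y|x)/\mathsf Q_t(k|x)$. Then $g_t=\operatorname{sign}\sum_k\mathsf Q_t(k|\cdot)f_{t,k}$. The solution thus has the gated form used by MULTIBOOST. Its gate, however, comes from the weak learners and need not approximate the true $\mathsf Q$.

## 4 Theoretical analysis

### 4.1 Learning guarantees

**Theorem 1.** *Suppose that every group has a $(\gamma,\alpha,\beta,n)$-weak learner, and let $c$ be admissible. For $\epsilon,\delta\in(0,1)$, put $\zeta=\ln(pK/\delta)$ and*

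$$
T=\Big\lceil\frac{42^2\,\zeta}{\gamma^2\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{2|\mathcal E|n}{\epsilon}\Big\rceil,\qquad \eta=\frac\gamma3\sqrt{\frac\zeta T}.
$$

*Then RIVALBOOST makes at most $|\mathcal E|T$ calls and draws $(m+p)T$ examples. With probability at least $1-\delta$, the following holds for all $\lambda\in\Lambda$:*

$$
\mathcal L(\mathcal D_\lambda,\bar g)\le\mathrm{OPT}+\langle\lambda,c\rangle+\alpha+p\beta+\epsilon. \tag{6}
$$

*In particular, for a suitable $c$, the term $\langle\lambda,c\rangle$ can be replaced*

1. *by $0$, for any loss, if all sources are linked;*
2. *by $\Pi(\Lambda)$, for the zero-one loss and any family of groups.*

The theorem applies directly to standard base classes such as stumps. The benchmark below may be represented by a different ensemble on each pair of sources. It need not be close to any single ensemble on their union.

**Corollary 1.** *Consider $p\ge2$ sources, labels $\pm1$, the zero-one loss and $\Lambda=\Delta$. Let $\mathcal H$ be a finite class of functions $\mathcal X\to[-1,1]$ that is closed under negation. Let $\mathcal F$ consist of all classifiers $f$ such that, for each pair $k,l$, some $\psi\in\gamma^{-1}\operatorname{conv}(\mathcal H)$ satisfies $\mathbb E_{\mathcal D_j}|f-\psi|\le\beta$ for $j=k,l$. Then, in time polynomial in $p$, $|\mathcal H|$, $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$, one can find $\bar g$ such that, with probability at least $1-\delta$,*

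$$
\max_k\mathcal L(\mathcal D_k,\bar g)\le\inf_{f\in\mathcal F}\max_k\mathcal L(\mathcal D_k,f)+p\beta+2\epsilon .
$$

### 4.2 Lower bounds

The lower bounds concern the zero-one loss. An algorithm may draw up to $M$ examples, choosing the sources adaptively. It may run the weak learners on any inputs and read their outputs in full. Its running time and the form of its output $g$ are unrestricted.

We call a risk $r$ *unavoidable* if there are a finite $\mathcal X$, a mixture $\lambda\in\Lambda$, and a finite family of instances (sources and weak learners) such that every algorithm has $\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\ge r$ on some instance. In all our instances, the sources share a labeling function and $\mathcal F=\mathcal Y^{\mathcal X}$. Thus $\mathrm{OPT}=0$, and all risk is excess risk.

**Theorem 2.** *For every $\mathcal E$, $\Lambda$, $K$, $M$ and $\epsilon>0$, the risk $\Pi(\Lambda)-\epsilon$ is unavoidable with $(1,0,0,1)$-weak learners and any number of calls.*

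Together, Theorems 1 and 2 show that $\Pi(\Lambda)$ is exactly the best excess risk that boosting can guarantee when $\alpha=\beta=0$. Two cases are worth stating.

- **All mixtures.** For $\Lambda=\Delta$, we have $\Pi=1-1/\max_{C\in\mathcal C}|C|$. Boosting to optimal risk is therefore possible *if and only if every two sources are linked*. A single unlinked pair forces excess risk $\frac12$.
- **One weak learner per source.** For singleton groups and a known target $\lambda$, we have $\Pi=1-\max\{\|\lambda\|_\infty,1/K\}$ (Appendix E). In the worst case, nothing beats serving the heaviest source alone or guessing at random. This applies to every method that estimates $\mathsf Q$ from its examples.

We next turn to cost. Suppose that all sources are linked. Let $\kappa^*$ be the least total weight that can be placed on the groups so that each pair of distinct sources lies in groups of total weight at least one. If the groups are the pairs, then $\kappa^*=\binom p2$.

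**Theorem 3.** *Let $K=2$, $p\ge2$ and $\Lambda=\Delta$. Fix $M\ge1$ and $\epsilon>0$.*

1. *Suppose all sources are linked and $\gamma\le\frac12$. With $(\gamma,0,0,1)$-weak learners and at most $T'$ calls, the risk $\frac14\exp(-4\gamma^2T'/\kappa^*)-\epsilon$ is unavoidable.*
2. *Suppose the groups are the pairs. With $(\frac12,0,0,n)$-weak learners and any number of calls, the risk $\frac12-\frac{M}{np(p-1)}$ is unavoidable.*
3. *Suppose the groups are the pairs and $\beta\le\frac1{p-1}$. With $(1,0,\beta,1)$-weak learners and any number of calls, the risk $\frac12(p-1)\beta-\epsilon$ is unavoidable.*

Greedy set cover finds at most $(1+2\ln p)\kappa^*$ groups that link all sources (Lovász, 1975). Run on these groups, RIVALBOOST makes $O(\kappa^*\log^2p/\gamma^2)$ calls at constant accuracy and confidence. The first statement shows that $\Omega(\kappa^*/\gamma^2)$ calls are necessary. The other two show that the factor $np^2$ in the sample size and the term $p\beta$ in (6) have the right order.

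## 5 Conclusion

We determined what boosting can achieve from weak learners for groups of sources. The answer depends only on which pairs of sources are linked, and it is the same with noiseless and with arbitrary labels.

Two questions remain. Our upper and lower bounds on cost do not match in their dependence on $\epsilon$. Also, when some pairs are unlinked, we identified the exact limit only for the zero-one loss.

## Contents of Appendix

- A. Previous work: more detailed discussion
- B. Proof of Lemma 1
- C. Proof of Theorem 1
- D. Proof of Corollary 1
- E. Proofs of Theorem 2, Theorem 3 and Proposition 1
- F. Other variants of the weak learning assumption

## A Previous work: more detailed discussion

Multiple-source adaptation combines one predictor per source, using density estimates (Mansour et al., 2008; Hoffman et al., 2018) or an estimated domain classifier (Cortes, Mohri, Suresh, and Zhang, 2021). Its guarantees depend on the quality of those estimates. MULTIBOOST brought such combinations into boosting, together with margin bounds. Our scenario and objective come from that work, which builds on the agnostic loss of Mohri et al. (2019).

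Collaborative and multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024) give near-optimal sample sizes for worst-source risk. Their algorithms learn or optimize over the benchmark class on data from all sources. We borrow their use of a no-regret player over mixtures.

Agnostic boosting was developed by Ben-David et al. (2001), Kalai et al. (2008), Kalai and Kanade (2009) and Feldman (2010). See Raman and Tewari (2022) for the multi-class case and da Cunha et al. (2026) for recent sample bounds. In these works, the weak learner operates on the whole population.

From Brukhim et al. (2020) we take the ideas of running a regret minimizer at each point and of scaling weak hypotheses by $1/\gamma$. Acting optimally under a model distribution that need not be correct is the viewpoint of Gopalan et al. (2023). Hastie and Tibshirani (1998) assemble class probabilities from pairwise ones. The new ingredients here are the symmetric pairing of source-label states and the bound on its gap.

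Bressan et al. (2024) characterize which cost-sensitive and multi-objective guarantees can be boosted, for learners that work on all distributions. Blanc et al. (2025) lift distribution-specific learners to distributions that decompose into subcubes, where the component can be read from the input. Kleinberg et al. (2026) find that covering all pairs is also the decisive condition in a different problem, that of estimating a distribution from conditional samples. The noisy weak learner in the first part of Theorem 3 follows the single-source lower bound of Freund (1995).

## B Proof of Lemma 1

For a vector $w$ and a set $I$, write $w(I)=\sum_{s\in I}w_s$. Let $\mathcal I$ be a family of nonempty subsets of a finite set. Suppose that it contains all singletons and is closed under taking nonempty subsets. Then, for every $q\ge0$,

$$
\min\Big\{\sum_{I\in\mathcal I}\theta_I:\ \theta\ge0,\ \sum_{I\ni s}\theta_I=q_s\ \ \forall s\Big\}
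=\max\big\{\langle q,w\rangle:\ w\ge0,\ w(I)\le1\ \ \forall I\in\mathcal I\big\}. \tag{7}
$$

With "$\ge q_s$" on the left, this is linear programming duality. Any surplus at $s$ can be removed at no cost by moving weight from sets $I\ni s$ to $I\setminus\{s\}$ and discarding the empty set.

We also need a fractional form of the fact that a clique and an independent set share at most one vertex.

**Lemma 2.** *Let $a,b\in[0,1]^V$ be weights on the vertices of a finite graph. Suppose that $a(U)\le1$ for every clique $U$ and $b(W)\le1$ for every independent set $W$. Then $\sum_v\max\{a_v+b_v-1,0\}\le1$.*

*Proof.* Delete all vertices with $a_v+b_v\le1$. If none remains, we are done. Otherwise, let $j$ minimize $\max\{a_v,b_v\}$. Complementing the graph and exchanging $a$ and $b$ if necessary, assume $b_j\ge a_j$. Then $b_j>\frac12$.

Let $U=\{v:b_v\ge b_j\}$, which contains $j$, and let $W$ consist of the other vertices. Any two vertices of $U$ have total $b$-weight above one, so they are adjacent. Hence $a(U)\le1$.

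By the choice of $j$, each $v\in W$ has $a_v\ge b_j$. Since $2b_j>1$ and $a_j+b_j>1$, any two vertices of $W\cup\{j\}$ have total $a$-weight above one. This set is therefore independent, and $b(W)\le1-b_j$. It follows that

$$
\sum_{v\in U}(a_v+b_v-1)+\sum_{v\in W}(a_v+b_v-1)\le\big[a(U)-(1-b_j)\big]+b(W)\le1.\qquad\square
$$

**Lemma 1.** *(a) If all sources are linked, then $c=0$ is admissible for every loss, with $\phi=qq^\top$. (b) For the zero-one loss and any family of groups, every $c\in\mathcal P$ is admissible.*

*Proof.* (a) The rows of $qq^\top$ are $q_sq$, and $\sum_sB(q_sq)=B(q)$.

(b) Call a nonempty set of states a *block* if its labels are distinct and its sources are pairwise linked. Apply (7) to the blocks and to $q$, and let $\theta$ and $w$ be optimal. Define

$$
\phi=\sum_I\frac{\theta_I}{|I|}\mathbf 1_I\mathbf 1_I^\top .
$$

This is a pairing of $q$.

Write $\nu[y]=\sum_k\nu_{(k,y)}$. For the zero-one loss, $B(\nu)=\sum_s\nu_s-\max_y\nu[y]$. A block contains each label at most once, so $\max_y\phi_s[y]\le\sum_{I\ni s}\theta_I/|I|$. Summing over $s$ gives

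$$
J(q,\phi)=\sum_s\max_y\phi_s[y]-\max_yq[y]\le\sum_I\theta_I-\max_yq[y]=\langle q,w\rangle-\max_yq[y]. \tag{8}
$$

For each label $y$, let $k(y)$ maximize $w_{(k,y)}-c_k$ over $k$. Put $a_y=w_{(k(y),y)}$ and $b_y=1-c_{k(y)}$, both of which lie in $[0,1]$. Join distinct labels $y,y'$ when $k(y)$ and $k(y')$ are linked.

A clique of this graph corresponds to a block, so its $a$-weight is at most one. The sources of an independent set are distinct, since each source is linked to itself. They form a member of $\mathcal C$, so the $b$-weight of the set is at most one. By Lemma 2,

$$
\sum_sq_s(w_s-c_{k_s})\le\sum_yq[y]\max\{a_y+b_y-1,0\}\le\max_yq[y].
$$

Together with (8), this proves (3). $\square$

## C Proof of Theorem 1

We use the standard regret bound for entropic regularization (Shalev-Shwartz, 2012, Theorem 2.11). Let $\Gamma$ be a nonempty closed convex subset of the simplex in $\mathbb R^d$. Let $\|r_t\|_\infty\le G$ for all $t$, and let $\pi_t$ maximize $\eta\sum_{\tau<t}\langle\pi,r_\tau\rangle+H(\pi)$ over $\Gamma$. Then, for all $\pi\in\Gamma$,

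$$
\sum_{t=1}^T\langle\pi-\pi_t,r_t\rangle\le\frac{\ln d}\eta+\eta G^2T. \tag{9}
$$

Take $G=3/\gamma$. It bounds both $|u_t(x,s)-c_{k_s}|$ and $|\hat z_{t,k}|$. For $d\le pK$, the right side of (9) is at most $2G\sqrt{T\zeta}$.

**Step 1: a bound at every point.** Fix $x$ and $t$. Let $q=q_t(\cdot|x)$, and let $\phi$ be its pairing. The bracket in (4) is antisymmetric in $(s,s')$, whereas $q_sR_t(s'|x,s)=\phi_{ss'}$ is symmetric. Hence $\sum_sq_sv_t(x,s)=0$. By the choice of $g_t(x)$ and the homogeneity of $B$,

$$
\sum_sq_su_t(x,s)=B(q)-\sum_sB(\phi_s)\le\sum_sq_sc_{k_s}.
$$

Line 2 is the update of (9) on the full simplex over $\mathcal S$, with rewards $u_t(x,s)-c_{k_s}$. We have just shown that its own reward is nonpositive in every round. Therefore, on every run,

$$
\sum_tu_t(x,s)\le Tc_{k_s}+2G\sqrt{T\zeta}\qquad\text{for all }x\in\mathcal X,\ s\in\mathcal S. \tag{10}
$$

Define $z_{t,k}=\mathbb E_{(x,y)\sim\mathcal D_k}[\ell(g_t(x),y)-u_t(x,(k,y))]$. Integrating (10) over $\mathcal D_k$ with $s=(k,y)$ gives

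$$
T\,\mathcal L(\mathcal D_k,\bar g)\le\sum_tz_{t,k}+Tc_k+2G\sqrt{T\zeta}. \tag{11}
$$

**Step 2: one round of weak learning.** Let $\mathbb E_t$ denote expectation given rounds $1,\dots,t-1$. These rounds determine $\lambda_t$, $g_t$ and $R_t$. We claim that

$$
\mathbb E_t\langle\lambda_t,\hat z_t\rangle\le\mathrm{OPT}+\alpha+p\beta+\epsilon/2. \tag{12}
$$

Consider one draw $(k,x,y,l,y')$ as in line 5. Let $\omega_E$ be the probability that it is sent to $E$, and let $P_E$ be the law of $(x,y,y')$ given that event. We omit groups with $\omega_E=0$. Draws with $y'=y$ contribute nothing to (4), so

$$
\langle\lambda_t,z_t\rangle=\mathbb E_{k,x,y}\,B\big(R_t(\cdot|x,(k,y))\big)-\frac1\gamma\sum_E\omega_E\,e(P_E,h_{t,E}).
$$

Fix $f\in\mathcal F$. Using the action $f(x)$ in the minimum that defines $B$, the first term is at most

$$
\mathbb E\,\ell(f(x),y')=\mathcal L(\mathcal D_{\lambda_t},f)+\sum_E\omega_E\,e(P_E,f).
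$$

Let $V_E\subseteq E$ be the set of sources $k$ such that $E(k,l)=E$ for some $l$. Only these sources send comparisons to $E$, so $\omega_E(P_E)_{XY}\le\sum_{k\in V_E}\lambda_{t,k}\mathcal D_k$. Each source belongs to at most $p$ of the sets $V_E$. Thus every $\|P_E\|_E$ is finite, and

$$
\sum_E\omega_E\|P_E\|_E\le p.
$$

Let $\rho_E$ be the probability that $E$ receives fewer than $n$ comparisons. Given the destinations of all $m$ draws, the comparisons sent to $E$ are independent with law $P_E$. By (2) and $e(P_E,f)\le1$,

$$
\frac1\gamma\mathbb E_t\,e(P_E,h_{t,E})\ge(1-\rho_E)\big(e(P_E,f)-\alpha-\beta\|P_E\|_E\big)\ge e(P_E,f)-\rho_E-\alpha-\beta\|P_E\|_E .
$$

Combining the last four displays, the edges of $f$ cancel:

$$
\mathbb E_t\langle\lambda_t,\hat z_t\rangle=\mathbb E_t\langle\lambda_t,z_t\rangle\le\mathcal L(\mathcal D_{\lambda_t},f)+\alpha+p\beta+\sum_E\omega_E\rho_E .
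$$

Finally,

$$
\omega_E\rho_E=\sum_{j<n}\omega_E\Pr[\mathrm{Bin}(m,\omega_E)=j]=\sum_{j<n}\frac{j+1}{m+1}\Pr[\mathrm{Bin}(m+1,\omega_E)=j+1]\le\frac n{m+1}.
$$

Hence $\sum_E\omega_E\rho_E\le\epsilon/2$. Taking the infimum over $f$ and using $\lambda_t\in\Lambda$ proves (12).

**Step 3: all mixtures.** Given everything before line 11 of round $t$, the variable $\hat z_{t,k}$ has mean $z_{t,k}$. The $p+1$ sums

$$
\sum_t(z_{t,k}-\hat z_{t,k})\quad(k\in[p]),\qquad\sum_t\big(\langle\lambda_t,\hat z_t\rangle-\mathbb E_t\langle\lambda_t,\hat z_t\rangle\big)
$$

are therefore martingales. Each increment lies, conditionally, in an interval of length $2G$. By the Azuma–Hoeffding inequality, each sum exceeds $G\sqrt{2T\zeta}$ with probability at most $e^{-\zeta}=\delta/(pK)$. Since $p+1\le pK$, with probability at least $1-\delta$ none does.

On that event, apply (9) to line 3 and then use (12). For every $\lambda\in\Lambda$,

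$$
\begin{aligned}
\sum_t\langle\lambda,z_t\rangle
&\le\sum_t\langle\lambda,\hat z_t\rangle+G\sqrt{2T\zeta}\\
&\le\sum_t\langle\lambda_t,\hat z_t\rangle+(2+\sqrt2)G\sqrt{T\zeta}\\
&\le T\big(\mathrm{OPT}+\alpha+p\beta+\epsilon/2\big)+(2+2\sqrt2)G\sqrt{T\zeta}.
\end{aligned}
$$

Average (11) with weights $\lambda_k$, substitute this bound, and divide by $T$. The remaining error is

$$
(4+2\sqrt2)\,G\sqrt{\zeta/T}\le\frac{21}\gamma\sqrt{\zeta/T}\le\frac\epsilon2 .
$$

This proves (6). The two special cases follow from Lemma 1, with $c=0$ and with a minimizer in (1), respectively. $\square$

## D Proof of Corollary 1

Take the pairs as groups. Let $E=\{k,l\}$ and $\|P\|_E<\infty$. For $f\in\mathcal F$ with approximation $\psi$ on this pair,

$$
e(P,f)\le\mathbb E_P[y\psi(x)]+\mathbb E_P|f-\psi|\le\frac1\gamma\max_{h\in\mathcal H}\mathbb E_P[yh(x)]+\beta\|P\|_E .
$$

Let $\hat h\in\mathcal H$ maximize the empirical correlation on $n$ examples. Its expected empirical correlation is at least $\max_h\mathbb E_P[yh(x)]$. By Hoeffding's lemma and the maximal inequality, its empirical correlation exceeds its true correlation by at most $\sqrt{2\ln|\mathcal H|/n}$ in expectation.

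The score function $(1+y\hat h(x))/2$ has edge $\mathbb E_P[y\hat h(x)]$. We thus have a $(\gamma,\epsilon,\beta,n)$-weak learner for any positive integer $n\ge2\ln|\mathcal H|/(\gamma\epsilon)^2$. Theorem 1 with $c=0$ completes the proof. $\square$

## E Proofs of Theorem 2, Theorem 3 and Proposition 1

### E.1 A common construction

Identify $\mathcal Y$ with $\{0,\dots,K-1\}$. Let $C$ range over the nonempty sets of at most $K$ sources. For $k\in C$, let $r_C(k)\in\{0,\dots,|C|-1\}$ be the rank of $k$ in $C$. Fix an integer $N\ge1$ and weights $\theta_C\ge0$ with $\sum_C|C|\theta_C=1$. Then $\lambda_k=\sum_{C\ni k}\theta_C$ defines a mixture $\lambda\in\Delta$.

The input space consists of the triples $(C,i,\xi)$ with $i\in[N]$ and $\xi\in\mathbb Z_{|C|}$. Those with first coordinate $C$ form *cell $C$*. An instance is specified by shifts $b_{C,i}\in\mathbb Z_{|C|}$. Its labeling function is

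$$
f_b(C,i,\xi)=\xi+b_{C,i}\bmod|C|.
$$

Source $k$ draws a set $C\ni k$ with probability $\theta_C/\lambda_k$, or takes $C=\{k\}$ if $\lambda_k=0$. It then draws a uniform $i\in[N]$ and outputs the point $(C,i,r_C(k)-b_{C,i})$ with label $r_C(k)$.

Thus $f_b$ is correct on all sources. Each example reveals exactly one shift. Under $\mathcal D_\lambda$, every point of cell $C$ has mass $\theta_C/N$, whatever $b$ is.

For a group $E$, define $h_E^0(x,y)=\mathbb I(y=r_C(k))$ on each cell $C$ for which $C\cap E$ is a singleton $\{k\}$. Set $h_E^0=0$ on all other cells. This function does not depend on $b$. On a cell with $|C\cap E|=1$, every comparison built from an example of a source in $E$ satisfies $h_E^0(x,y)-h_E^0(x,y')=1$.

We draw the shifts independently and uniformly. A lower bound on the risk averaged over $b$ then holds for some fixed $b$.

**Lemma 3.** *Suppose that the weak learners, and any classifiers given to the algorithm, do not depend on $b$. Then every algorithm drawing at most $M$ examples satisfies*

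$$
\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\ \ge\ 1-\sum_C\theta_C-\frac MN\max_C\,(|C|-1)\theta_C\ \ge\ 1-\sum_C\theta_C-\frac MN .
$$

*Proof.* The algorithm can simulate the weak learners, so only its examples carry information about $b$. Given all its observations, the unrevealed shifts remain uniform.

If $b_{C,i}$ is unrevealed, the expected number of correct predictions among the $|C|$ points $(C,i,\cdot)$ is one. If it is revealed, that number is at most $|C|$. At most $M$ shifts are revealed. Weighting each point by $\theta_C/N$ gives the claim. $\square$

### E.2 Proof of Theorem 2

By the minimax theorem, some $\lambda\in\Lambda$ satisfies $\Pi(\Lambda)=\min_{c\in\mathcal P}\langle\lambda,c\rangle$. Substitute $w=\mathbf 1-c$ and apply (7) to the family $\mathcal C$. This gives weights $\theta$ supported on $\mathcal C$ with

$$
\sum_{C\ni k}\theta_C=\lambda_k,\qquad\sum_C\theta_C=1-\Pi(\Lambda).
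$$

Use these weights in the construction. Every cell that a source can draw belongs to $\mathcal C$, so it meets each group in at most one source. Hence $e(P,h_E^0)=1$ whenever $\|P\|_E<\infty$. The algorithm that always returns $h^0_E$ is therefore a $(1,0,0,1)$-weak learner for $E$. Lemma 3 with $N\ge M/\epsilon$ completes the proof. $\square$

We also verify the formula for singleton groups given in Section 4.2. Let $\sigma=\max\{\|\lambda\|_\infty,1/K\}$. The unit vectors and the vector $\mathbf 1/K$ are feasible choices of $w$, so $\max_w\langle\lambda,w\rangle\ge\sigma$. Conversely, $\lambda/\sigma$ lies in $[0,1]^p$ and has coordinate sum at most $K$. It is therefore a convex combination of indicators of sets of size at most $K$. This gives $\langle\lambda,w\rangle\le\sigma$ for every feasible $w$.

### E.3 Proof of Theorem 3

**Statement 1.** By duality for the program defining $\kappa^*$, there are weights $\theta$ supported on pairs with

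$$
\sum_C2\theta_C=1,\qquad\sum_{C\subseteq E}2\theta_C\le1/\kappa^*\quad\text{for every group }E.
$$

The weak learner for $E$ ignores its input. For each pair $C\subseteq E$ and each $i$, it draws a fresh independent bit $\tilde b_{C,i}$ that equals $b_{C,i}$ with probability $(1+\gamma)/2$. It returns $\mathbb I(y=\xi+\tilde b_{C,i}\bmod2)$ on these cells and $h_E^0$ elsewhere. Its expected edge is at least $\gamma$ whenever $\|P\|_E<\infty$.

The algorithm's choices depend only on its coins and past observations. The likelihood of each observation factorizes over the indices $(C,i)$. The posterior of $b$ is therefore always a product distribution.

For a pair $C$, let $\mu_{C,i}$ be the posterior mean of $(-1)^{b_{C,i}}$. If an example reveals this shift, we freeze $\mu_{C,i}$ at its value just before. Consider the potential

$$
\Phi=\sum_{C,i}\frac{2\theta_C}N\ln(1-\mu_{C,i}^2).
$$

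It starts at zero and does not change when an example is drawn.

A call to $E$ changes only the unrevealed indices with $C\subseteq E$. Take one with current mean $\mu$, and let $o=(-1)^{\tilde b_{C,i}}$. Given the past, $o$ has mean $\gamma\mu$. Bayes' rule gives

$$
\mu'=\frac{\mu+\gamma o}{1+\gamma\mu o},\qquad1-\mu'^2=\frac{(1-\mu^2)(1-\gamma^2)}{(1+\gamma\mu o)^2}.
$$

We have $\mathbb E\ln(1+\gamma\mu o)\le\gamma^2\mu^2\le\gamma^2$, and $\ln(1-\gamma^2)\ge-2\gamma^2$ because $\gamma\le\frac12$. So $\ln(1-\mu^2)$ decreases by at most $4\gamma^2$ in expectation. The affected indices have total weight at most $1/\kappa^*$. At termination, therefore, $\mathbb E\Phi\ge-4\gamma^2T'/\kappa^*$.

At an unrevealed index, any prediction is wrong with posterior probability at least $(1-|\mu|)/2\ge(1-\mu^2)/4$. The revealed indices have total mass at most $M/N$. Two applications of Jensen's inequality give

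$$
\mathbb E\,\mathcal L(\mathcal D_\lambda,g)\ge\frac14\,\mathbb E\sum_{C,i}\frac{2\theta_C}N(1-\mu_{C,i}^2)-\frac MN\ge\frac14e^{\mathbb E\Phi}-\frac MN .
$$

Taking $N\ge M/\epsilon$ proves the statement.

**Statement 2.** Take $N=n$ and $\theta_C=1/(p(p-1))$ for every pair $C$. The weak learner for $E$ returns $h_E^0$, modified on cell $E$ as follows. For each index $i$ of that cell that occurs in its input, it computes the shift $y-\xi\bmod 2$ from the first occurrence. On the two points $(E,i,\cdot)$ it returns the indicator of the resulting label. This learner does not depend on $b$.

Let $\|P\|_E<\infty$, and let $P_i$ be the mass of index $(E,i)$ under $P$. The expected edge is

$$
1-\sum_{i=1}^nP_i(1-P_i)^n\ge1-\frac1{\mathrm e}>\frac12,
$$

since $t(1-t)^n\le t\,\mathrm e^{-nt}\le1/(\mathrm en)$ on $[0,1]$. The first inequality of Lemma 3 now gives the risk $\frac12-M/(np(p-1))$.

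**Statement 3.** Take $\theta_C=\beta/p$ for pairs and $\theta_{\{k\}}=(1-(p-1)\beta)/p$ for singletons. Then $\lambda$ is uniform, and both sources of a pair $E$ give mass $\beta$ to cell $E$. For $\|P\|_E<\infty$,

$$
e(P,h_E^0)=1-P(\text{cell }E)\ge1-\beta\|P\|_E.
$$

Always returning $h_E^0$ is thus a $(1,0,\beta,1)$-weak learner. Since $\sum_C\theta_C=1-\frac12(p-1)\beta$, Lemma 3 with $N\ge M/\epsilon$ proves the statement. $\square$

### E.4 Proof of Proposition 1

Take $K=2$ and $\theta_C=1/(p(p-1))$ for every pair $C$, so that $\lambda$ is uniform and $\sum_C\theta_C=\frac12$. Let $f_{kl}$ predict $r_C(j)$ on each cell with $C\cap\{k,l\}=\{j\}$, and $0$ elsewhere.

Under $\mathcal D_k$ or $\mathcal D_l$, this classifier can err only on cell $\{k,l\}$, which has mass $1/(p-1)$. It does not depend on $b$. Lemma 3 with $N\ge M/\epsilon$ gives the bound $\frac12-\epsilon$. $\square$

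## F Other variants of the weak learning assumption

**Threshold weak learners.** Consider a learner of the type used by Kalai et al. (2008). Whenever $\|P\|_E\le1/\beta$ and $\sup_fe(P,f)\ge\alpha$, it returns from $n$ comparisons, with probability at least $\frac12$, a hypothesis of edge at least $\gamma_0$. In all other cases it may return any score function.

Given its output $h$, draw an odd number $n'\ge3/\gamma_0^2$ of further comparisons. Round each value $h(x,y)-h(x,y')$ to a random sign with the same mean. Return $h$ if most signs are positive, and $1-h$ otherwise.

The expected majority has the same sign as $e(P,h)$, so the expected edge of the result is never negative. If $e(P,h)\ge\gamma_0$, Hoeffding's inequality shows that it is at least $(1-2\mathrm e^{-3/2})\gamma_0\ge\gamma_0/2$. When the learner's premise fails, the right side of (2) is nonpositive. We thus obtain a $(\gamma_0/4,\alpha,\beta,n+n')$-weak learner.

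**An exact domain classifier.** Consider the zero-one loss. Suppose that the sources share a labeling function in $\mathcal F$, that each has a $(\gamma,0,0,n)$-weak learner, and that $\mathsf Q$ is known for the uniform prior over sources.

For a pair $\{k,l\}$, split $\mathcal X$ according to whether $\mathsf Q(k|x)\ge\mathsf Q(l|x)$. On the first part $\mathcal D_l\le\mathcal D_k$, and on the second $\mathcal D_k\le\mathcal D_l$. A distribution with $\|P\|_{\{k,l\}}<\infty$, conditioned on either part, is therefore a valid input for one single-source learner.

Among $2n-1$ comparisons, one part receives at least $n$. Run its learner on $n$ of them, and set the hypothesis to zero on the other part. The heavier part is selected with probability at least $\frac12$, so the expected edge is at least $\gamma/4$. In this setting, per-source weak learners and an exact domain classifier together imply weak learning on pairs.
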